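# SELECTING THE LARGEST SAMPLE MEAN CAN BE INADMISSIBLE AFTER SEQUENTIAL SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Most ranking and selection procedures end by choosing the design with the largest sample mean. For three or more normal designs with known variances and every sufficiently large budget, we prove that this step is inadmissible under several standard allocation policies with a fixed initial sample size. These include a fully sequential version of optimal computing budget allocation, Thompson sampling, and independent random sampling. Another selection policy, which we show to exist, uses the same data and has a strictly higher probability of correct selection at every mean vector with a unique best design. This cannot happen with two designs or with nonrandom sample sizes. For expected opportunity cost, we prove in the same model that choosing the largest sample mean is admissible for every number of designs and every allocation policy that samples each design.

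## 1 INTRODUCTION

Ranking and selection (R&S) uses a limited number of simulation replications to identify the design with the largest mean (Bechhofer et al. 1995). Much of the literature concerns how to allocate the replications, as in optimal computing budget allocation (OCBA) (Chen et al. 2000) and top-two sampling (Russo 2020). The final choice is usually the design with the largest sample mean.

Peng et al. (2013, 2016) made this choice part of the decision problem. They observed that no policy maximizes the probability of correct selection (PCS) at all parameter values, and therefore averaged the PCS over a prior. The selection policy that maximizes this integrated PCS (IPCS) depends on the posterior variances and can differ from the sample-mean policy; see also Peng et al. (2018). That argument depends on the prior, and it leaves open whether every gain over the sample-mean policy must be paid for at some other parameter value. Can the sample-mean policy be beaten everywhere, using the same data?

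For fixed sample sizes it cannot. With equal variances and equal allocation, it is uniformly best among permutation-invariant rules (Bahadur and Goodman 1952, Eaton 1967). With unequal known variances it can fail to be minimax (Gupta and Miescke 1988), but it remains admissible (Miescke and Park 1999). Bhaskara et al. (2026) study admissibility with one bounded observation per alternative. Imbens et al. (2025) show that equal allocation is dominated in large-deviations rate by elimination designs, which collect different data.

In this work, we show that sequential sampling changes the answer. Throughout, the designs are normal with known variances.

- For $k\ge3$ designs and large budgets, we give a condition on the allocation policy under which the sample-mean policy is inadmissible for PCS (Theorem 2).
- We verify the condition for a deterministic and a randomized version of sequential OCBA, Thompson sampling, top-two Thompson sampling, and independent random sampling, each with a fixed initial sample size (Theorem 3). A single selection policy then improves the exact finite-budget PCS at every mean vector with a unique best design.
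- For expected opportunity cost (EOC), the sample-mean policy is admissible for every $k$, every budget, and every allocation policy that samples each design (Theorem 1). In particular, it is admissible for PCS when $k=2$.

The threshold of three designs recalls Stein (1956). The closer analogue is the ancillarity paradox of Brown (1990), in which a regression estimator is admissible for each fixed design but inadmissible when the design is random. Our admissibility proof uses the method of Blyth (1951). Our inadmissibility proof uses a separation argument in the tradition of Stein (1955).

Section 2 sets up the problem, and Section 3 treats the admissible cases. Section 4 establishes the dominating selection policy. Section 5 applies the result to specific allocation policies, and Section 6 concludes.

## 2 PROBLEM FORMULATION

The replications of design $i=1,\dots,k$ are i.i.d. $N(\mu_i,\sigma_i^2)$ and independent across designs. The variances are known and positive, $\bar\sigma\triangleq\max_i\sigma_i$, and $\mu\in\mathbb R^k$ is unknown.

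An allocation policy $\mathcal A$ assigns $T$ replications sequentially, possibly with randomization, and gives each design at least one. Let $N$ and $\bar X$ be the final vectors of sample sizes and sample means. A selection policy $\mathcal D$ chooses a design from the data, again possibly with randomization. The sample-mean policy is $\mathcal D^m\triangleq\arg\max_i\bar X_i$. Define
$$PCS(\mathcal A,\mathcal D,\mu)\triangleq Pr_\mu(\mathcal D=\arg\max_i\mu_i),\qquad EOC(\mathcal A,\mathcal D,\mu)\triangleq\max_i\mu_i-E_\mu[\mu_{\mathcal D}],$$
where the PCS is considered only when the best design is unique. For either criterion, $\mathcal D^m$ is *inadmissible* under $\mathcal A$ if some $\mathcal D$, used with the same $\mathcal A$, is at least as good at every $\mu$ and strictly better at some $\mu$. Otherwise it is *admissible*.

For a count vector $n$, let $\varphi_n$ be the density of $N(0,\mathrm{diag}(\sigma_i^2/n_i))$. Given $x\in\mathbb R^k$, form $n_i$ replications of each design $i$ by adding $x_i$ to the residuals of an independent $N(0,\sigma_i^2)$ sample of size $n_i$ about its mean. Let $w(n,x)$ be the probability that $\mathcal A$, run on this array, ends with counts $n$.

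**Lemma 1** For every $\mathcal D$ there are selection probabilities $\delta_i(n,x)$, not depending on $\mu$, such that
$$Pr_\mu(N=n,\ \bar X\in dx,\ \mathcal D=i)=w(n,x)\,\delta_i(n,x)\,\varphi_n(x-\mu)\,dx .$$

*Proof.* The event $\{N=n,\mathcal D=i\}$ depends only on the randomization and the first $n_j$ replications of each design $j$. The means of these replications have density $\varphi_n(x-\mu)$. They are independent of the residuals, whose law does not involve $\mu$. ∎

## 3 ADMISSIBLE CASES

We first record the known result for static allocation, with a short proof. Here $e_i$ denotes the $i$th coordinate vector.

**Proposition 1** If $N=n$ is nonrandom, then $\mathcal D^m$ is admissible for PCS.

*Proof.* Put prior mass proportional to $\exp(\sigma_i^2/(2n_i))$ on $\mu=(\sigma_i^2/n_i)e_i$, $i=1,\dots,k$. The posterior probability that design $i$ is best is proportional to $\exp(\bar X_i)$. Hence $\mathcal D^m$ is the almost surely unique Bayes policy. ∎

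This prior depends on $n$, so the argument fails for random sample sizes. For EOC, a different argument covers all allocation policies.

**Theorem 1** Let $k\ge2$ and let $\mathcal A$ be any allocation policy. If $EOC(\mathcal A,\mathcal D,\mu)\le EOC(\mathcal A,\mathcal D^m,\mu)$ for all $\mu$, then $\mathcal D=\mathcal D^m$ almost surely.

*Proof.* Write $i=i(x)$ for the index of the largest coordinate of $x$, and let $h_j=w\delta_j\in[0,1]$. By Lemma 1, the hypothesis is
$$\sum_n\int\sum_{j\ne i}h_j(n,x)(\mu_i-\mu_j)\varphi_n(x-\mu)\,dx\le0\qquad\text{for all }\mu. \tag{1}$$
Let $\mu_{[1]}\ge\dots\ge\mu_{[k]}$ be the ordered means. For $0<t<1$, define
$$t_r\triangleq t^{2^{k-r}},\qquad f(\mu)\triangleq\exp\Big(-\sum_{r=1}^k t_r|\mu_{[r]}|\Big).$$
The function $f$ is Lipschitz. Almost everywhere, $|\partial_if|$ and $|\partial_jf|$ are at most $t_rf$, where $r=r(\mu)\ge2$ is the larger of the ranks of $\mu_i$ and $\mu_j$. Integration by parts gives
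$$\int(\mu_i-x_i)\varphi_n(x-\mu)f(\mu)\,d\mu=\frac{\sigma_i^2}{n_i}\int\varphi_n(x-\mu)\,\partial_if(\mu)\,d\mu,$$
and likewise for $j$. Integrating (1) against $f$ therefore yields
$$\sum_n\iint\sum_{j\ne i}h_j\frac{x_i-x_j}{2}\,\varphi_nf\,d\mu\,dx\le\sum_n\iint\sum_{j\ne i}\Big(2\bar\sigma^2t_r-\frac{x_i-x_j}{2}\Big)^{+}\varphi_nf\,d\mu\,dx. \tag{2}$$

On the right, substitute $x=\mu+\zeta$. Fix $\zeta$, the pair $(i,j)$, and the ordering of $\mu$. Where the integrand is nonzero, $x_i$ is the largest coordinate and $0\le x_i-x_j\le4\bar\sigma^2t_r$. Consequently
$$\mu_{[1]}-\mu_{[r]}\le\ell\triangleq4\bar\sigma^2+2\max_l|\zeta_l|.$$
Given $\mu_{[r]}$, the larger of $\mu_i,\mu_j$ is confined to an interval of length $4\bar\sigma^2t_r$. The other $r-2$ leading means are confined to intervals of length $\ell$. The means of ranks $s\ge r$ contribute at most $\prod_{s\ge r}(2/t_s)$ to the integral of $f$. The integral over $\mu$ is thus at most a constant times
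$$\ell^{\,r-2}\,t_r^2\Big/\prod_{s\ge r}t_s=\ell^{\,r-2}\,t .$$

Averaging over $\zeta$ shows that the right side of (2) is $O(t)$. As $t\to0$, we have $f\to1$. Fatou's lemma gives $h_j=0$ almost everywhere on $\{j\ne i(x)\}$. ∎

For two designs, $EOC=|\mu_1-\mu_2|(1-PCS)$, which gives the following.

**Corollary 1** If $k=2$, then $\mathcal D^m$ is admissible for PCS under every allocation policy.

## 4 A DOMINATING SELECTION POLICY

Let $k\ge3$. We will change the selection only among designs 1, 2 and 3. Let $V$ be $\mathbb R^3$ modulo constant vectors, with norm $\|z\|\triangleq\max_iz_i-\min_iz_i$. For $x\in\mathbb R^k$, let $[x]\in V$ be the class of $(x_1,x_2,x_3)$. Define
$$\mathcal C_i\triangleq\{z\in V:z_i=\max_jz_j\},\qquad S\triangleq\{-se_m:\ m=1,2,3,\ 1\le s\le2\}.$$
At a point of $S$, two designs tie for the lead and design $m$ trails.

Fix an integer $n_0\ge1$, which plays no role when $k=3$, and put $M\triangleq T-(k-3)n_0$. Let $\mathcal N$ be the set of count vectors with total $T$ and $n_l=n_0$ for all $l\ge4$. For $n\in\mathcal N$, let $p(n)\triangleq(n_1,n_2,n_3)/M$ and
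$$w_\rho(n)\triangleq\inf\Big\{w(n,x):\ \mathrm{dist}(\sqrt M[x],S)<\rho,\ \ x_l\le\min_{i\le3}x_i-1\text{ for }l\ge4\Big\}.$$
Thus $w_\rho(n)>0$ means that $\mathcal A$ can end with counts $n$ when two of the three designs nearly tie and all remaining designs look poor.

Finally, let $\mathcal T$ be the set of positive probability vectors $p\in\mathbb R^3$ for which the numbers $b_i\triangleq p_i/\sigma_i$ satisfy the three strict triangle inequalities. Open sets and discs of such vectors are taken in the plane $\sum_ip_i=1$.

**Theorem 2** Let $k\ge3$ and let $U\subset\mathcal T$ be nonempty and open. There are positive constants $\varepsilon,c,C,T_0$, depending only on $k,\sigma,n_0,U$, with the following property. Suppose $T\ge T_0$ and, for some $\kappa>0$ and $0<\rho\le1/2$,
$$\sum_{n\in\mathcal N:\ |p(n)-p|<\varepsilon}w_\rho(n)\ge\kappa\qquad\text{for every }p\in U. \tag{3}$$
Then there is a selection policy $\mathcal D^\circ$ such that, whenever the unique best design is one of 1, 2, 3,
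$$PCS(\mathcal A,\mathcal D^\circ,\mu)\ge PCS(\mathcal A,\mathcal D^m,\mu)+c\,\kappa\rho^2\,\|\nu\|e^{-C\|\nu\|^2},\qquad\nu\triangleq\sqrt M[\mu].$$
When another design is best, the two policies have the same PCS.

**Remark.** Condition (3) asks that the attainable allocation proportions approximately fill one small open set. It requires no symmetry of the policy or of the variances.

The proof trades selection probability between two tied leaders, at two different positions of the trailing design. For a positive probability vector $p$ and $\nu\in V$, let $\lambda_i\triangleq p_i/\sigma_i^2$ and
$$y_i^p(\nu)\triangleq\nu_i-\frac{\sum_j\lambda_j\nu_j}{\sum_j\lambda_j},\qquad\eta_i^p\triangleq\lambda_iy_i^p,\qquad q_p\triangleq\sum_i\lambda_i(y_i^p)^2 .$$
If $X$ has density $\varphi_n(\cdot-\mu)$ and $p=p(n)$, then $\sqrt M[X]$ has density proportional to $\exp(-q_p(z-\nu)/2)$. Its likelihood ratio with respect to $\nu=0$ is
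$$L_p(z,\nu)\triangleq\exp\Big(\sum_i\eta_i^p(\nu)z_i-q_p(\nu)/2\Big).$$

For $\{i,j,m\}=\{1,2,3\}$ and $s,s'\in[1,2]$, the *exchange* $(p,i,j,s,s')$ is the $\mathbb R^3$-valued function
$$F(\nu)\triangleq\big[L_p(-se_m,\nu)-L_p(-s'e_m,\nu)\big](e_i-e_j).$$
It describes the change in the three selection probabilities when mass moves from $j$ to $i$ at $-se_m$ and back at $-s'e_m$, in amounts that cancel at $\nu=0$. We call $p$ its proportion. Interchanging $s$ and $s'$ changes the sign of $F$.

Actual policies can only approximate exchanges. An *$\varepsilon$-perturbation* $\tilde F(\nu)$ of $F(\nu)$ is a convex combination of vectors
$$\omega\Big[\int L_{p'}(z,\nu)\,Q(dz)-\int L_{p'}(z,\nu)\,Q'(dz)\Big](e_i-e_j),$$
where $|p'-p|<\varepsilon$ and $|\log\omega|\le\varepsilon(1+\|\nu\|^2)$, and $Q,Q'$ are probability measures carried within distance $\varepsilon$ of $-se_m$ and $-s'e_m$, respectively. A combination of exchanges is perturbed term by term.

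We seek a combination whose $i$th coordinate is positive on $\mathcal C_i\setminus\{0\}$ for each $i$. Lemmas 2 and 3 achieve this far from the origin, and Lemma 4 supplies the rest.

**Lemma 2** Let $p\in\mathcal T$ and $v,v'\in V$. Put $u_i=y_i^p(v)/\sigma_i$ and $u_i'=y_i^p(v')/\sigma_i$. If $u_i^2-u_i'^2$ does not depend on $i$, then $v'=\pm v$.

*Proof.* Let $a=u+u'$ and $a'=u-u'$. Then $\sum_ib_ia_i=\sum_ib_ia_i'=0$, and $a_ia_i'$ is constant. If the constant is zero, one of $a,a'$ has two zero coordinates and hence vanishes.

Otherwise $\sum_ib_ia_i=\sum_ib_i/a_i=0$. One coordinate, say $a_3$, has sign opposite to the other two. By the Cauchy–Schwarz inequality,
$$b_3^2=(b_1|a_1|+b_2|a_2|)(b_1/|a_1|+b_2/|a_2|)\ge(b_1+b_2)^2,$$
which contradicts $p\in\mathcal T$. ∎

Fix a closed disc $K\subset U$ and a smaller concentric closed disc $K_0$. Let $q_*(\nu)\triangleq\min_{p\in K}q_p(\nu)$. An exchange is called *inner* if its proportion lies in $K_0$.

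**Lemma 3** There are $\gamma,\varepsilon_0>0$ and a finite sum $G$ of exchanges with proportions in $\partial K$ such that the following hold, with $W(\nu)\triangleq\|\nu\|\exp(-q_*(\nu)/2-\gamma\|\nu\|^2)$.

(i) $q_p(\nu)\ge q_*(\nu)+3\gamma\|\nu\|^2$ for all $p\in K_0$.

(ii) As $\|\nu\|\to\infty$ in $\mathcal C_i$, we have $\tilde G_i(\nu)/W(\nu)\to\infty$, and $\tilde F(\nu)/W(\nu)\to0$ for each inner exchange $F$. Both limits are uniform over $\varepsilon_0$-perturbations.

*Proof.* Since $q_p(v)=\min_a\sum_i\lambda_i(v_i-a)^2$, we have $\partial q_p(v)/\partial p_i=u_i^2$, in the notation of Lemma 2. For $v\ne0$, Lemma 2 with $v'=0$ shows that this gradient is not a constant vector. So $q_*(v)$ is attained only on $\partial K$, and (i) holds for all small $\gamma$ by compactness.

At a minimizing $p\in\partial K$, the gradient modulo constants is a positive multiple of the inward normal. By Lemma 2, each $p\in\partial K$ is therefore a minimizer for at most one pair $\pm v$ of unit vectors.

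For the exchange $F=(p,i,j,s,s')$, define the even function
$$\Delta_F(v)\triangleq(s'-s)\,\eta_m^p(v)\,(v_i-v_j).$$
When $\Delta_F(v)>0$, the exchange favors whichever of $i,j$ has the larger mean.

For any $v\ne0$, each design belongs to a pair $\{i,j\}$ with $\eta_m^p(v)(v_i-v_j)\ne0$. If no $y_m^p(v)$ vanishes, this holds because $v$ is not constant. If one vanishes, the other two have opposite signs, and both pairs containing that design qualify.

Thus for each $p\in\partial K$ we can choose at most three exchanges with proportion $p$ that together involve all three designs, and that satisfy $\Delta_F(v)>0$ at every unit vector with $q_p(v)=q_*(v)$. By compactness of the unit circle, the same choices of $(i,j,s,s')$ work, with a positive margin, for nearby $p$ and nearly minimizing $v$. A finite cover of $\partial K$ then gives $\gamma>0$ such that every $p\in\partial K$ has such a family with
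$$\|v\|=1,\quad q_p(v)\le q_*(v)+3\gamma\quad\Longrightarrow\quad\Delta_F(v)\ge\gamma. \tag{4}$$
Decrease $\gamma$ so that (i) also holds. Choose finitely many $p\in\partial K$ so that, for every unit $v$, one of them has $q_p(v)\le q_*(v)+\gamma$. Let $G$ be the sum of all exchanges in their families.

Let $\nu=rv$, where $r\ge1$ and $v\in\mathcal C_i$ is a unit vector. There is a constant $C_1$ such that, for all small $\varepsilon$ and every exchange with proportion $p\in K$,
$$|\tilde F(\nu)|\le\exp\{-r^2q_p(v)/2+C_1(\varepsilon r^2+r)\}. \tag{5}$$

Suppose in addition that $F$ involves design $i$ and $\Delta_F(v)\ge\gamma$. We may write $F=(p,i,j,s,s')$. Since $0\le v_i-v_j\le1$, we have $(s'-s)\eta_m^p(v)\ge\gamma$. For small $\varepsilon$, it follows that $L_{p'}(z,\nu)\ge e^{\gamma r/2}L_{p'}(z',\nu)$ for all $z,z'$ in the supports of $Q,Q'$. After enlarging $C_1$,
$$\tilde F_i(\nu)\ge\exp\{-r^2q_p(v)/2-C_1(\varepsilon r^2+r)\}. \tag{6}$$

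Take $\varepsilon_0$ small enough that $C_1\varepsilon_0\le\gamma/4$. By (5), exchanges with $q_p(v)\ge q_*(v)+3\gamma$ contribute $o(W)$, and these include all inner exchanges. By (4) and (6), every other term of $\tilde G_i$ is nonnegative. At least one term is no smaller than
$$\exp\{-r^2q_*(v)/2-3\gamma r^2/4-C_1r\},$$
and the ratio of this quantity to $W(\nu)$ tends to infinity. ∎

**Lemma 4** There are a finite positive combination $B$ of inner exchanges and $\delta\in(0,1]$ such that $G_i+B_i\ge\delta W$ on $\mathcal C_i$ for $i=1,2,3$.

*Proof.* Consider the compact space
$$\mathcal X\triangleq\{(i,v,r):\ i\in\{1,2,3\},\ v\in\mathcal C_i,\ \|v\|=1,\ 0\le r\le\infty\}.$$
For $B$ in the linear span of the inner exchanges, let $\hat B(i,v,r)=B_i(rv)/W(rv)$. This extends continuously to $\mathcal X$, with value $\nabla B_i(0)\cdot v$ at $r=0$ and value 0 at $r=\infty$. Similarly, $\hat G=\min\{G_i(rv)/W(rv),1\}$ extends continuously, with value 1 at $r=\infty$. Every element of the span is a positive combination of inner exchanges. It therefore suffices to find $B$ with $\hat G+\hat B>0$ on $\mathcal X$.

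Suppose there is none. Separate the affine space $\{\hat G+\hat B\}$ from the open cone of strictly positive continuous functions. The Hahn–Banach and Riesz theorems give a probability measure $\Pi$ on $\mathcal X$ with
$$\int\hat B\,d\Pi=0\ \text{ for all }B,\qquad\int\hat G\,d\Pi\le0.$$
The inequality implies $\Pi(r<\infty)>0$. We show that this is impossible.

Let $\pi_i$ be the image under $(i,v,r)\mapsto rv$ of the measure $\Pi/W$, restricted to index $i$ and $0<r<\infty$. It is a locally finite measure on $V\setminus\{0\}$, carried by $\mathcal C_i$. Let $a_i\in\mathcal C_i$ be the $\Pi$-integral of $v$ over the points $(i,v,0)$. The inner exchange $(p,1,2,s,s')$ gives, with $\eta=\eta_3^p$,
$$\int(e^{-s\eta}-e^{-s'\eta})e^{-q_p/2}\,d(\pi_1-\pi_2)+(s'-s)\,\eta(a_1-a_2)=0. \tag{7}$$

By Lemma 3(i), the first two $s$-derivatives of the integrand are bounded by a constant times $W$. Differentiating twice gives
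$$\int\eta^2e^{-s\eta}e^{-q_p/2}\,d\pi_1=\int\eta^2e^{-s\eta}e^{-q_p/2}\,d\pi_2<\infty,\qquad1<s<2.$$
By uniqueness of Laplace transforms, the images of $e^{-q_p/2}\pi_1$ and $e^{-q_p/2}\pi_2$ under $\eta$ agree on $\mathbb R\setminus\{0\}$.

Now let the proportion vary. Put
$$\alpha=\frac{\lambda_1}{\lambda_1+\lambda_2},\qquad\tau=\frac{\lambda_1\lambda_2}{\lambda_1+\lambda_2},\qquad\beta=\frac{\lambda_3(\lambda_1+\lambda_2)}{\lambda_1+\lambda_2+\lambda_3},$$
and use the coordinates
$$d=\nu_1-\nu_2,\qquad t_\alpha=\nu_3-\alpha\nu_1-(1-\alpha)\nu_2.$$
Then $\eta=\beta t_\alpha$ and $q_p=\tau d^2+\beta t_\alpha^2$. The map $p\mapsto(\alpha,\tau)$ is a homeomorphism onto its open image, so the image of $K_0$ contains an open rectangle $I\times I'$. For $\alpha\in I$, $\tau\in I'$, and any bounded Borel set $H$ bounded away from 0, we obtain
$$\int_{\{t_\alpha\in H\}}e^{-\tau d^2/2}\,d\pi_1=\int_{\{t_\alpha\in H\}}e^{-\tau d^2/2}\,d\pi_2<\infty.$$
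Uniqueness of Laplace transforms, now in $\tau$, shows that $\pi_1$ and $\pi_2$ have the same image under $(t_\alpha,|d|)$ away from the line $t_\alpha=0$.

These lines meet only at the origin, so all but countably many are null for $\pi_1+\pi_2$. Also, $\pi_1$ is carried by $\{d\ge0\}$ and $\pi_2$ by $\{d\le0\}$. Hence, for all but countably many $\alpha\in I$, the reflection
$$J_\alpha:(t_\alpha,d)\mapsto(t_\alpha,-d)$$
interchanges $\pi_1$ and $\pi_2$. For two such values $\alpha<\alpha'$, the measure $\pi_1$ is invariant under $J_{\alpha'}J_\alpha$. In the coordinates $(t,d)$ with $t=t_{1/2}$, this composition is the shear
$$(t,d)\mapsto(t+2(\alpha'-\alpha)d,\ d).$$
Its iterates move every point with $d>0$ out of $\mathcal C_1=\{d\ge0,\ t\le d/2\}$. Since $\pi_1$ vanishes outside $\mathcal C_1$, invariance gives $\pi_1(d>0)=0$.

The same argument applies to every ordered pair of designs. So $\pi_i$ is carried by $\{\nu_1=\nu_2=\nu_3\}=\{0\}$, and hence $\pi_i=0$.

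Equation (7) now gives $t_\alpha(a_1-a_2)=0$ for all $\alpha\in I$, so $a_1=a_2$. Likewise $a_1=a_3$, and this common vector lies in $\mathcal C_1\cap\mathcal C_2\cap\mathcal C_3=\{0\}$. But the linear function $2v_i-v_j-v_m$ is at least 1 on the unit vectors of $\mathcal C_i$. Therefore $\Pi(r=0)=0$ as well, which contradicts $\Pi(r<\infty)>0$. ∎

**Remark.** The measures $\pi_i$ act as a prior that would make $\mathcal D^m$ Bayes. Proposition 1 provides such a prior for one allocation. Lemma 4 shows that the requirements of a whole disc of allocations are incompatible.

**Proposition 2** There are a finite family $\mathcal F$ of exchanges with proportions in $K$, coefficients $c_F>0$, and constants $\varepsilon,c_0,C>0$ such that all $\varepsilon$-perturbations satisfy
$$\sum_{F\in\mathcal F}c_F\tilde F_i(\nu)\ge c_0\|\nu\|e^{-C\|\nu\|^2},\qquad\nu\in\mathcal C_i,\quad i=1,2,3 .$$

*Proof.* Take the combination $G+B$. By Lemma 3(ii), there is $R$ such that every $\varepsilon_0$-perturbation has $i$th coordinate at least $W$ on $\mathcal C_i\cap\{\|\nu\|\ge R\}$.

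On $\{\|\nu\|\le R\}$, we have $L_p(z,0)=1$, and $\nabla_\nu L_p(z,\nu)$ is uniformly continuous for $(p,z)$ in compact sets. Hence $|\tilde F(\nu)-F(\nu)|/\|\nu\|\to0$ uniformly as $\varepsilon\to0$. By Lemma 4, the perturbed coordinate is at least $\delta W/2$ there once $\varepsilon$ is small. Finally, $W(\nu)\ge\|\nu\|e^{-C\|\nu\|^2}$ for some $C$. ∎

*Proof of Theorem 2.* Take the family in Proposition 2. Decrease $\varepsilon$ so that $\varepsilon\le1$ and the closed $\varepsilon$-neighborhood of $K$ lies in $\mathcal T$. Assume $M\ge9$.

For $n\in\mathcal N$, let $\bar x^n$ be the average of $x_1,x_2,x_3$ with weights proportional to $n_i/\sigma_i^2$, and let
$$E_n\triangleq\{x:\ x_l\le\bar x^n-2\text{ for all }l\ge4\}.$$
For $F=(p,i,j,s,s')\in\mathcal F$, define the disjoint sets
$$H_F\triangleq\{z:\|z+se_m\|<\varepsilon\rho,\ z_j>z_i\},\qquad H'_F\triangleq\{z:\|z+s'e_m\|<\varepsilon\rho,\ z_i>z_j\}.$$
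Suppose $x\in E_n$ and $\sqrt M[x]\in H_F\cup H'_F$. Then $\|[x]\|\le1$, so $x_l\le\min_{a\le3}x_a-1$ for $l\ge4$, and $w(n,x)\ge w_\rho(n)$. The policy $\mathcal D^m$ selects $j$ on $H_F$ and $i$ on $H_F'$.

Let $\mathcal N_F$ consist of the $n\in\mathcal N$ with $|p(n)-p|<\varepsilon$ and $w_\rho(n)>0$, and put
$$\theta_{F,n}\triangleq w_\rho(n)\Big/\sum_{n'\in\mathcal N_F}w_\rho(n').$$
Let $P_n$ be the law of $\sqrt M[X]$ when $X$ has density $\varphi_n$. For $n\in\mathcal N_F$, both $P_n(H_F)$ and $P_n(H'_F)$ are at least $c_1\rho^2$, where $c_1>0$ does not depend on $T$ or $\rho$. Set $\xi\triangleq c_1\kappa\rho^2/\sum_Fc_F$.

The policy $\mathcal D^\circ$ agrees with $\mathcal D^m$ except for the following switches, defined for each $F\in\mathcal F$. When $N=n\in\mathcal N_F$, $\bar X=x\in E_n$, and $\sqrt M[x]\in H_F$, it selects $i$ instead of $j$ with probability
$$\frac{\xi\,c_F\,\theta_{F,n}}{w(n,x)\,P_n(H_F)}.$$
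On $H'_F$ it selects $j$ instead of $i$, with $P_n(H'_F)$ in the denominator. By (3), these probabilities sum to at most one over $F$, so the switches can be made mutually exclusive. The selection probabilities of designs $l\ge4$ are unchanged.

Under the density $\varphi_n(\cdot-\mu)$, the contrast $[X]$, the weighted mean $\bar X^n$, and $(X_l)_{l\ge4}$ are independent. Let $\omega_n$ be the probability of $E_n$ under this density. By Lemma 1, the first three selection probabilities change by
$$\xi\sum_Fc_F\sum_{n\in\mathcal N_F}\theta_{F,n}\,\omega_n\Big[\int L_{p(n)}(z,\nu)P_n(dz\mid H_F)-\int L_{p(n)}(z,\nu)P_n(dz\mid H'_F)\Big](e_i-e_j). \tag{8}$$

It remains to compare the factors $\omega_n$, which equal 1 when $k=3$. Suppose the largest mean $\mu^*$ belongs to one of the first three designs. With $\Phi$ the standard normal distribution function, put
$$\Psi(u)\triangleq\prod_{l\ge4}\Phi\big(\sqrt{n_0}\,(u-2-\mu_l)/\sigma_l\big).$$
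Then $\omega_n=E[\Psi(\mu^*+h)]$, where $h=\bar X^n-\mu^*$ satisfies $|h|\le(\|\nu\|+\bar\sigma|Z|)/\sqrt M$ for a standard normal $Z$.

Since $\mu_l\le\mu^*$, the value $\Psi(\mu^*)$ is bounded below by a positive constant. The bound $0<(\log\Phi)'(a)\le1+\max(-a,0)$ also gives constants $C_2,C_3$, independent of $\mu$, such that
$$\Big|\log\frac{\Psi(\mu^*+h)}{\Psi(\mu^*)}\Big|\le C_2(|h|+h^2)\le\frac{C_3(1+\|\nu\|^2+Z^2)}{\sqrt M}.$$
Exponentiating and taking expectations shows that $|\log(\omega_n/\Psi(\mu^*))|\le\varepsilon(1+\|\nu\|^2)$ for all large $M$, uniformly in $\mu$ and $n$.

Thus (8) equals $\xi\,\Psi(\mu^*)$ times an $\varepsilon$-perturbation of $\sum_Fc_FF(\nu)$. Proposition 2 completes the proof. ∎

## 5 SEQUENTIAL ALLOCATION POLICIES

We now verify (3) for policies that begin with $n_0$ replications of every design, where $n_0$ does not depend on $T$.

If design $i^*$ has the largest current sample mean, let
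$$g_j\triangleq\frac{\sigma_j}{(\bar X_{i^*}-\bar X_j)^2}\quad(j\ne i^*),\qquad g_{i^*}\triangleq\Big(\sum_{j\ne i^*}g_j^2\Big)^{1/2}.$$
The OCBA fractions are proportional to $\sigma_ig_i$. Following Wu and Zhou (2018), but with known variances, OCBA-R draws the next design from these fractions. OCBA-D samples the design that maximizes $\sigma_ig_i/N_i$, where $N_i$ is its current count.

Call a policy *exploring* if, for every budget and every $\Lambda\ge1$, there is $c_\Lambda>0$ with the following property. Whenever the pairwise distances among the three largest sample means lie in $[1/\Lambda,\Lambda]$, each of those three designs is sampled next with probability at least $c_\Lambda$.

Any policy with a positive floor on its sampling probabilities is exploring, and so is OCBA-R. Under a flat prior, a design within $\Lambda$ of the leader has a posterior probability of being best that is bounded below for each budget. Hence Thompson sampling with a flat prior is exploring, as is its top-two version (Russo 2020) with a fixed positive probability of keeping the first draw.

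**Theorem 3** Fix $k\ge3$, the known variances, and $n_0$. There is $T_1$ such that, if $T\ge T_1$ and $\mathcal A$ is exploring or is OCBA-D, then some selection policy $\mathcal D^\circ$ satisfies
$$PCS(\mathcal A,\mathcal D^\circ,\mu)>PCS(\mathcal A,\mathcal D^m,\mu)\quad\text{for every }\mu\text{ with a unique best design.}$$

*Proof.* It suffices to verify (3) for designs 1, 2, 3. We can then apply Theorem 2 to every triple of designs and average the resulting selection policies.

Let $U$ be an open disc whose closure lies in the nonempty open set
$$\{p:\ b_1>b_2>b_3>0,\ \ b_1^2<b_2^2+b_3^2\}\subset\mathcal T. \tag{9}$$
For large $T$, every point of $U$ is within $\varepsilon$ of some $p(n)\in U$. There are finitely many count vectors. So it is enough to show that each $n\in\mathcal N$ with $p(n)\in U$ has $w_\rho(n)>0$ for some $\rho$.

Fix such an $n$ and a point $z=-se_m\in S$. We will exhibit replication values for designs 1, 2, 3 whose final means have contrast $z/\sqrt M$, with the following property. On all nearby arrays and their translates, $\mathcal A$ ends at $n$ with probability bounded below, provided the other initial means are at least 1 below the three final means. The residuals defining $w$ have full support, so $w(n,\cdot)$ is then bounded below near $z$. Compactness of $S$ gives $w_\rho(n)>0$.

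*Exploring policies.* Let $\{i,j,m\}=\{1,2,3\}$, and fix a sampling order that reaches $n$ and ends with design $j$. Hold the running means of $i,j,m$ at $0$, $-s/(2\sqrt M)$ and $-s/\sqrt M$, respectively. Let the last replication move the mean of $j$ to 0. Before each decision, these three designs have the largest means, and their means are distinct. The prescribed order therefore has probability bounded below, also on nearby arrays and their translates.

*OCBA-D.* First ignore the designs $l\ge4$. Write $b_i=N_i/\sigma_i$ for the current counts, so that the policy maximizes $g_i/b_i$. We use two facts.

(a) If design 1 leads, then $(g_1,g_2,g_3)$ is proportional to $(1,\cos\phi,\sin\phi)$ for some $\phi\in(0,\pi/2)$. A single replication of design 2 or 3 can produce any such $\phi$ while keeping design 1 in the lead. If $b_2,b_3<b_1$, then $\phi$ near 0 or $\pi/2$ makes design 2 or 3, respectively, the strict choice. If $b_1^2<b_2^2+b_3^2$, then $\phi$ near $\arctan(b_3/b_2)$ makes design 1 the strict choice.

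(b) Suppose the two leading means are distinct and much closer to each other than to the third. If their $b_i$ differ, the design with the smaller $b_i$ is the strict choice.

Let $j$ be the larger of the two indices different from $m$, and put $n'=n-e_m-e_j$. For large $T$, the inequalities in (9) hold at $n'$ and at $n-e_j$. The array is built in three phases.

1. Hold the means constant, with design 1 leading and $\phi$ close to the value of $\arctan(b_3/b_2)$ at $n$. Avoid the finitely many $\phi$ that produce ties in the means or indices. Design 2 is chosen only if $b_2\le b_1\cos\phi$, and design 3 only if $b_3\le b_1\sin\phi$. By (9), for large $T$ their counts remain below $n'_2,n'_3$ until design 1 receives its $n'_1$th replication. Use that replication to place design 1 just above the higher of the other two. By (b), design 2 or 3 is chosen next.

2. Use (a) repeatedly to sample designs 2 and 3 until the counts equal $n'$. Choose the last of these replications so that the three means are distinct and design $m$ is chosen next.

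3. Let that replication lower the mean of $m$ by a large amount $\Gamma$. By (b), design $j$ receives the final replication. Choose its value to make the two leaders tie.

OCBA-D is invariant under common shifts and positive rescalings of the observations. We may therefore rescale the array to have final contrast $z/\sqrt M$.

As $\Gamma\to\infty$, the rescaled gap between the two leaders before every decision tends to zero. The winning index then tends to infinity, while its relative margin stays bounded below. The designs $l\ge4$ are at least $1/2$ below the leader, so their $g_l$ stay bounded. For large $\Gamma$, these designs change none of the decisions. All choices are strict, uniformly in the means of these designs, and so they persist on nearby arrays. ∎

**Remark.** In the setting of Theorem 3, the same $\mathcal D^\circ$ has strictly higher IPCS than $\mathcal D^m$ under every prior for which the best design is almost surely unique. Thus $\mathcal D^m$ is Bayes for none of these priors, in contrast to Proposition 1. By Theorem 1, $\mathcal D^\circ$ must have a larger EOC at some $\mu$.

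The lower bounds on $w$ in this proof may be very small. The next example shows that the improvement need not vanish as the budget grows.

**Example.** Take $k=3$ and a common variance $\sigma^2$. Sample each design $\lfloor T/6\rfloor$ times. Divide the remaining budget, with deterministic rounding, in proportion to the flat-prior posterior probabilities of being best. Then there are $c,C>0$, independent of $T$, such that for all large $T$ some $\mathcal D^\circ$ improves the PCS by at least $c\|\nu\|e^{-C\|\nu\|^2}$, where $\nu=\sqrt T[\mu]$.

To see this, let $\zeta$ be $\sqrt T$ times the contrast of the first-stage means. Uniformly for bounded $\zeta$, we have $N/T=f(\zeta)+o(1)$, where
$$f_i(\zeta)=\tfrac16+\tfrac12Pr\big(\zeta_i+\sqrt6\,\sigma Z_i\ge\zeta_j+\sqrt6\,\sigma Z_j\text{ for all }j\big)$$
and the $Z_i$ are independent standard normals. The map $f$ is smooth. By symmetry, its derivative at 0 is a positive multiple of the centering map. Hence $f(\{\|\zeta\|<1\})$ contains a small disc $U\subset\mathcal T$ about $(1/3,1/3,1/3)$.

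For $p\in U$ and large $T$, the points $\zeta$ with $\|\zeta\|<2$ that give $|N/T-p|<\varepsilon$ form a set whose area is bounded below. Taking $U$ and $\varepsilon$ small ensures that the resulting counts satisfy $n_i\ge T/4$.

In the array defining $w(n,x)$, the variable $\zeta$ is then normal with mean $\sqrt T[x]$ and covariance bounded above and below. So $w_{1/2}(n)$ is at least a constant times the area of $\{\zeta:\|\zeta\|<2,\ N=n\}$. Summing over $n$ gives (3) with $\rho=1/2$ and $\kappa$ independent of $T$, and Theorem 2 applies.

## 6 CONCLUSION

For normal designs with known variances, the admissibility of sample-mean selection depends on both the criterion and the allocation policy. The policy is always admissible for EOC. For PCS, it is admissible with two designs or with static allocation. With three or more designs and a large budget, it is strictly dominated after OCBA-D or any exploring policy with a fixed initial sample size.

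The dominating policy comes from a separation argument, so its coefficients and the budget threshold are not explicit, and we make no claim about the practical size of the gain. Finding a simple dominating policy remains open. So do the case of unknown variances and the case of the knowledge-gradient policy (Frazier et al. 2008), for which we have not verified (3).
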